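# On the linear scalarization of nonconvex ε-efficiency notions in convex Pareto programs

Claude

*Autonomous unpublished manuscript*

**Abstract** A co-radiant set $C$ defines a notion of ε-efficiency. When $C$ is convex, this notion is described in convex programs by approximate solutions of a weighted sum. We study the converse question: which notions can be described by few weighted sums, and must they be built from convex ones? We consider closed upward sets $C\subset\mathbb R^p_+$ and convex Pareto programs with compact image, and we allow the precision to change by a factor $c$. For permutation-invariant $C$, an explicit averaging index determines the logarithm of the number of weighted sums required. This holds up to an arbitrarily small fixed change of $c$ and losses polylogarithmic in $p$ and in the range of scales of $C$. Up to polynomial factors and the same change of $c$, this number also governs all adaptive randomized tests based on convex scalarizations. If the number and the range are polynomial in $p$, then for fixed $c>1$ and $c^n<\gamma<c^{n+1}$ the notion is equivalent, within a factor $\gamma$, to an intersection of at most $\exp(p^{1/(n+1)+o(1)})$ convex notions of Németh type. The exponent is optimal. Without permutation invariance, exponentially many convex notions may be needed even when three weighted sums give an exact description.

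**Keywords** Multiobjective programming · ε-efficiency · Co-radiant set · Weighting method · Parametric representation · Oracle complexity

**Mathematics Subject Classification** 90C29 · 52A35 · 90C60

## 1 Introduction

Numerical methods for multiobjective programs stop at points that can still be improved, so one has to say which improvements are too small to matter. Kutateladze (1979), Németh (1986), White (1986), Helbig (1992) and Tanaka (1995) gave different answers. Gutiérrez et al. (2006a) proposed a common definition: one fixes a co-radiant set $C$ and calls a feasible point ε-efficient when none of its improvements lies in $\varepsilon C$. For convex $C$ they related these points to approximate solutions of weighted sums. Following Wierzbicki (1986), they expressed this relation through parametric representations.

The convexity of $C$ is a real restriction. It holds for Tanaka's concept with the $l_1$ norm, which is the case treated there. It fails for the Euclidean norm, for White's concept, and for the rule that an improvement is significant when half of the objectives gain ε. Later work deals with nonconvex data by nonlinear scalarization (see Gutiérrez et al. 2006b; Sayadi-bander et al. 2017; García-Castaño and Melguizo-Padial 2025, 2026). The last of these papers covers arbitrary co-radiant sets, but the resulting scalar problems need not be convex even if the program is. To our knowledge, it was not known which nonconvex notions remain within reach of the Weighting Method, or whether all of them are assembled from convex ones.

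In this work we answer both questions, asymptotically in the number $p$ of objectives, for notions that treat the objectives symmetrically and have a moderate range of scales. The setting is that of convex Pareto programs with compact image. Let $k(C,c)$ be the least number of weighted sums that must be used simultaneously to characterize ε-efficiency with a loss of a factor $c$ in the precision. Our main results are the following.

1. For symmetric $C$, the quantity $\ln(p\,k(C,c))$ is determined by an index $\lambda(C,c)$, up to a small change of $c$ and factors polylogarithmic in $p$ and in the range of $C$ (Theorems 4.2 and 4.5). The index involves no programs and no weights. It measures how far $C$ is from being stable under averaging within groups of objectives.
2. A symmetric notion with polynomial range and polynomial $k(C,c)$ is equivalent, within any fixed factor $\gamma>c^n$, to an intersection of at most $\exp(p^{1/(n+1)+o(1)})$ notions of Németh type. If $c=1$, quasi-polynomially many suffice (Corollary 5.3).
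3. The exponent $1/(n+1)$ is optimal for $c^n<\gamma<c^{n+1}$, and symmetry cannot be dropped (Theorems 5.4 and 5.5).

We also show, with no symmetry or range assumption, that $k(C,c)$ measures the cost of testing ε-efficiency by arbitrary convex scalarizations, up to polynomial factors and a small change of $c$ (Theorem 3.2).

Several ideas come from other areas. The number $k(C,c)$ is an approximate version of the facet numbers related to Helly numbers by Averkov (2013). Section 3 adapts the centerpoint method of Basu and Oertel (2017) and the comparison of certificates with queries in learning theory (Hegedüs 1995). Hiding a solution by a random symmetry is the idea behind the symmetry gap of Vondrák (2013). Averaging of objectives underlies equitable efficiency (Kostreva and Ogryczak 1999). The main new step is the converse one: failure of averaging is essentially the only obstruction to scalarization.

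Section 2 fixes the notation and defines representations of order $k$. Section 3 compares them with algorithms. Section 4 gives necessary and sufficient conditions for symmetric notions. Section 5 studies the relations with convex notions, and Sect. 6 contains the conclusions.

## 2 Preliminaries

Throughout, $p\ge2$, $c\ge1$, $\varepsilon>0$ and $0<\eta\le1$. Vectors are ordered componentwise. We write $[p]=\{1,\dots,p\}$, $\mathbf 1_T$ for the indicator vector of $T\subset[p]$, $\mathbf 1=\mathbf 1_{[p]}$ and $e_i=\mathbf 1_{\{i\}}$. The Euclidean norm is $\|\cdot\|$, and $y^+$ is the positive part of $y$. A *weight* is an element of $\mathbb R^p_+$. Exponents written $O(1)$ are absolute constants.

We consider the Pareto program

$$\mathrm{Min}\{f(x):x\in S\},\tag{P}$$

where $S\neq\emptyset$ and $f:S\to\mathbb R^p$. We call (P) *convex* if $f(S)$ is compact and $f(S)+\mathbb R^p_+$ is convex. For a weight $l$, let

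$$\mathrm{AMin}(l\circ f,S,\varepsilon)=\{x\in S:\langle l,f(x)-f(z)\rangle\le\varepsilon,\ \forall z\in S\}.$$

**Definition 2.1** *A nonempty closed set $C\subset\mathbb R^p_+\setminus\{0\}$ is admissible if $C+\mathbb R^p_+=C$. It is symmetric if it is invariant under permutations of the coordinates. Its ε-efficiency set is*

$$\mathrm{AE}(f,S,C,\varepsilon)=\{x\in S:(f(x)-\varepsilon C)\cap f(S)=\emptyset\}.$$

Admissible sets are solid, pointed and co-radiant, so this is the concept of Gutiérrez et al. (2006a) without convexity. Kutateladze's notion corresponds to $q+\mathbb R^p_+$, and Németh's to a convex set $H+\mathbb R^p_+$. Helbig's corresponds, up to closure, to $\{y\ge0:\langle h,y\rangle\ge1\}$. Tanaka's corresponds to the vectors $y\geq 0$ of norm at least one for a monotone norm, and White's is the $l_\infty$ case. From now on $C$ is admissible.

**Definition 2.2** *A set $\mathcal P$ of $k$-tuples of weights is a complete parametric representation of order $k$ and constant $c$ if, for every convex program and every $\varepsilon>0$,*

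$$\mathrm{AE}(f,S,C,\varepsilon)\subset\bigcup_{(l^1,\dots,l^k)\in\mathcal P}\ \bigcap_{j=1}^k\mathrm{AMin}(l^j\circ f,S,\varepsilon)\subset\mathrm{AE}(f,S,C,c\varepsilon).\tag{2.1}$$

*The least possible order, possibly infinite, is denoted by $k(C,c)$.*

For $k=1$ this is Definition 5.7 of Gutiérrez et al. (2006a) for linear scalarizations and positive precisions, with rescaled weights and $c=c_sc_n$. As in their theorems, $\mathcal P$ does not depend on the program.

A *corner* is a nonempty compact convex set $B\subset\mathbb R^p_+$ such that $0\le y\le z\in B$ implies $y\in B$. A nonempty compact convex set $X\subset\mathbb R^p_+$ generates the corner $X^\downarrow=(X-\mathbb R^p_+)\cap\mathbb R^p_+$, which meets $C$ if and only if $X$ does. For a convex program and $x\in S$, put

$$Q_x=\varepsilon^{-1}(f(x)-f(S))-\mathbb R^p_+,\qquad B_x=Q_x\cap\mathbb R^p_+ .$$

Then $Q_x$ is closed and convex, $B_x$ is a corner, and $x\in\mathrm{AE}(f,S,C,c\varepsilon)$ if and only if $B_x\cap cC=\emptyset$.

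A family of weights *separates* a corner $B$ from a set $X$ if each weight is at most $1$ on $B$ and, at each point of $X$, some weight exceeds $1$. It then separates $B$ from $X+\mathbb R^p_+$ as well.

One weight separates $B$ from any nonempty closed convex set $X\subset\mathbb R^p_+$ disjoint from $B$. Indeed, $B$ is strictly separated from the closed convex set $X+\mathbb R^p_+$. The functional is nonnegative, and it can be normalized because $0\in B$.

**Lemma 2.3** *We have $k(C,c)\le k$ if and only if every corner disjoint from $C$ can be separated from $cC$ by $k$ weights.*

*Proof* Suppose that (2.1) holds and let $B$ be a corner disjoint from $C$. Take $S=B$, $f(z)=-z$, $x=0$ and $\varepsilon=1$. The first inclusion gives a tuple in $\mathcal P$ whose weights are at most $1$ on $B$. If they were all at most $1$ at some $v\in cC$, the second inclusion would fail when $S$ is the segment from $0$ to $v$.

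Conversely, let $\mathcal P$ consist of all $k$-tuples such that some weight exceeds $1$ at each point of $cC$. The second inclusion is immediate. Let $x\in\mathrm{AE}(f,S,C,\varepsilon)$. By compactness, $sB_x\cap C=\emptyset$ for some $s>1$. Hence there is $(h^1,\dots,h^k)\in\mathcal P$ with $\langle h^j,\cdot\rangle<1$ on $B_x$.

If $h^j=0$, put $l^j=0$. Otherwise, $X_j=\{y\ge0:\langle h^j,y\rangle\ge1\}$ is disjoint from the compact convex set $Y=\varepsilon^{-1}\mathrm{conv}(f(x)-f(S))\subset Q_x$. Strict separation gives a weight $l^j$ with

$$0\le\max_Y\langle l^j,\cdot\rangle<\inf_{X_j}\langle l^j,\cdot\rangle=1.$$

Evaluating at $e_i/h^j_i$ when $h^j_i>0$, we obtain $l^j\ge h^j$. Thus $(l^1,\dots,l^k)\in\mathcal P$, and $x\in\mathrm{AMin}(l^j\circ f,S,\varepsilon)$ for all $j$. □

*Remark 2.4* Let $N(C,c)$ be the least number of closed convex sets $K_i$ such that

$$C\subset\bigcup_iK_i\subset c^{-1}C.$$

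Using one weight for each $cK_i$, we get $k(C,c)\le N(C,c)$. In particular, convex notions have order one and White's notion has order at most $p$, both with $c=1$. Section 5 studies the reverse inequality.

## 3 Parametric representations and convex scalarizations

One might hope to improve on weighted sums by using nonlinear scalar problems, chosen adaptively or at random. We show that the gain is at most polynomial in $p$.

**Definition 3.1** *A test knows $C$, $\varepsilon$ and $f(x)$. In each call it chooses a convex, nondecreasing, lower semicontinuous function $\varphi:\mathbb R^p\to\mathbb R\cup\{+\infty\}$ and receives a minimizer of $\varphi$ on $f(S)$. The test has constant $c$ if it accepts when $x\in\mathrm{AE}(f,S,C,\varepsilon)$ and rejects when $x\notin\mathrm{AE}(f,S,C,c\varepsilon)$. This is required for every convex program, every $x\in S$ and every rule for selecting minimizers. A randomized test must be correct with probability at least $2/3$.*

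Weighted sums, Chebyshev problems and constraint problems are all calls. We count calls only, and not the work done between them.

**Theorem 3.2** *Let $\ell=\lceil p\ln(5p/\eta)\rceil$.*

(i) *If $k=k(C,c)$ is finite, there is a deterministic test with constant $(1+\eta)c$ that makes at most $p+k(p+1)\ell$ calls.*

(ii) *If a randomized test with constant $c$ makes at most $q$ calls, then $k(C,(1+\eta)c)\le p+3q\ell$.*

*Proof* We may assume that $\varepsilon=1$. Given a corner $B$, let $a_i=\max_{y\in B}y_i$, so that $a/p\in B$. Let $\Gamma$ be the set of vectors $0\le y\le a$ with $y_i\in(\eta a_i/(4p))\mathbb Z$ for all $i$. Then $|\Gamma|\le e^\ell$. For $0\le v\le a$, rounding $v/(1+\eta)$ upward gives $v'\in\Gamma$ with

$$\frac{v}{1+\eta}\le v'\le\frac1{1+\eta}\Big(v+\frac\eta2\cdot\frac ap\Big).\tag{3.1}$$

Part (*i*). Take $B=B_x$. The number $a_i$ is found by minimizing $y_i$ over $y\in f(S)$ subject to $y\le f(x)$, which is one call. Start with $W=\Gamma\cap cC$. By (3.1), $W$ meets $B$ whenever $(1+\eta)cC$ does. We only delete points of $W$ that lie outside $B$, and we accept when $W$ is empty.

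We use the centerpoint theorem (Matoušek 2002, Sect. 1.4). It states that the convex hull of a nonempty finite set $W'\subset\mathbb R^p$ has a point such that every closed half-space containing it contains at least $|W'|/(p+1)$ points of $W'$.

While $W\ne\emptyset$, choose a centerpoint of each $W'\subset W$ with $|W'|\ge|W|/k$, and let $X$ be the convex hull of these points. Then $X$ meets $C$. Otherwise, $k$ weights would separate $X^\downarrow$ from $W$. One of them would exceed $1$ on such a set $W'$, and hence at its centerpoint, which is impossible.

Take $d\in X\cap C$ and call $\varphi(y)=\|(d-f(x)+y)^+\|^2$. If $y^*$ is the answer and $l=(d-f(x)+y^*)^+$, then $d-l$ is the projection of $d$ onto $Q_x$. If $l=0$, then $d\in B\cap C$ and we reject.

If $l\ne0$, the half-space $\{v:\langle l,v\rangle\ge\langle l,d\rangle\}$ is disjoint from $B$, and we delete its points from $W$. It contains $d$, so it contains one of the centerpoints. Therefore a fraction at least $1/(k(p+1))$ of $W$ is deleted, and $W$ is empty after at most $k(p+1)\ell$ rounds.

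Part (*ii*). Let $B$ be a corner disjoint from $C$. Adding a small cube $[0,\theta]^p$, we may assume that all $a_i>0$. Run the test with $S=B$, $f(z)=-z$, $x=0$ and a fixed rule for the answers.

For a call $\varphi$, the set $U=\{d\in\mathbb R^p:\varphi(-d)<\min_{z\in B}\varphi(-z)\}$ is convex, upward closed and disjoint from $B$. If it is empty, put $l_\varphi=0$. Otherwise, choose a weight $l_\varphi$ with

$$\max_B\langle l_\varphi,\cdot\rangle=1\le\inf_U\langle l_\varphi,\cdot\rangle.$$

Fix $v\in cC$. If $\langle l_\varphi,v\rangle<1$, the set $S_v=\mathrm{conv}(B\cup\{v\})$ is disjoint from $U$, so the same answer can be given for $S_v$. The test must accept for $B$ and reject for $S_v$. Hence, with probability at least $1/3$, its run on $B$ contains a call with $\langle l_\varphi,v\rangle\ge1$.

As $(2/3)^{3\ell}<e^{-\ell}$, some $3\ell$ runs contain such a call for every $v\in\Gamma\cap cC$. Take their weights together with the weights $e_i/a_i$. Suppose that all of them are at most $1$ at a point $v\in(1+\eta)cC$. Then $v\le a$, and by (3.1) all of them are smaller than $1$ at $v'\in\Gamma\cap cC$, which is a contradiction. Lemma 2.3 completes the proof. □

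## 4 Linear scalarization of symmetric notions

In this section $C$ is symmetric. If $C$ is also convex, a vector of $C$ remains in $C$ when some of its entries are replaced by their mean. The next index measures the failure of this property. A *family of blocks* is a family of pairwise disjoint nonempty subsets of $[p]$.

**Definition 4.1** *The averaging index $\lambda(C,c)$ is the least integer $\lambda\ge1$ with the following property. For every $w\in C$ and every family of blocks there is $w'$ such that $cw'\in C$, $w'=w$ outside the blocks and, on each block $E$,*

$$w'_i=\mu+(M-\mu)z_i,\qquad 0\le z_i\le1,\qquad\sum_{i\in E}z_i\le\lambda,\tag{4.1}$$

*where $\mu$ and $M$ are the mean and the maximum of $w$ on $E$.*

Taking all $z_i=1$ shows that $\lambda(C,c)\le p$.

### 4.1 Necessary conditions

**Theorem 4.2** *If $C$ is symmetric, then*

$$\lambda(C,(1+\eta)c)\le1+\eta^{-2}\ln\big(p\,k(C,c)\big).$$

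*Proof* Suppose that $k=k(C,c)$ is finite and put $\lambda=1+\lfloor\eta^{-2}\ln(pk)\rfloor$. Fix $w\in C$ and a family of blocks. Let $X$ be the compact convex set of all vectors that satisfy (4.1) on the blocks and equal $w$ elsewhere. Let $V\in C$ be obtained by permuting the entries of $w$ uniformly at random within each block. We claim that for each weight $l$ there is $w^l\in X$ with

$$\mathbb P\{\langle l,V\rangle>(1+\eta)\langle l,w^l\rangle\}\le pe^{-\eta^2\lambda}<1/k.\tag{4.2}$$

In a block $E$, let $U$ index the $\min\{\lambda,|E|\}$ largest entries of $l$. Put $w^l=M$ on $U$ and $w^l=\mu$ on $E\setminus U$, and let $\tau=\min_Ul_i$. If $U=E$ or $\tau M=0$, then $\sum_El_iV_i\le\sum_El_iw^l_i$. Otherwise,

$$Z=\frac1{\tau M}\sum_{i\in E\setminus U}l_iV_i$$

is a sum of variables with values in $[0,1]$.

The entries of a uniformly permuted vector are negatively associated (Joag-Dev and Proschan 1983). In particular, $\mathbb E\prod g_i(V_i)\le\prod\mathbb Eg_i(V_i)$ for nonnegative nondecreasing functions $g_i$, $i\in E$. Hence

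$$\mathbb Ee^{\eta Z}\le\exp\big((e^\eta-1)\mathbb EZ\big)\le\exp\big(\eta(1+\eta)\mathbb EZ\big).$$

By Markov's inequality, $Z\le(1+\eta)\mathbb EZ+\eta\lambda$ except with probability at most $e^{-\eta^2\lambda}$. As $\lambda\tau\le\sum_Ul_i$, this inequality gives

$$\sum_El_iV_i\le M\sum_Ul_i+(1+\eta)\mu\sum_{E\setminus U}l_i+\eta\lambda\tau M\le(1+\eta)\sum_El_iw^l_i .$$

There are at most $p$ blocks, so (4.2) follows.

Suppose that $(1+\eta)cX$ is disjoint from $C$. By Lemma 2.3, some weights $l^1,\dots,l^k$ separate $(1+\eta)cX^\downarrow$ from $cC$. By (4.2), with positive probability $\langle l^j,cV\rangle\le1$ for all $j$. This contradicts $cV\in cC$. □

### 4.2 Sufficient conditions

The converse requires a bound on the number of scales that matter in $C$.

**Definition 4.3** *The set $C$ has η-range at most $R\ge1$ if there is $b>0$ such that every $u\in C$ satisfies $(1+\eta)u\ge v$ for some $v\in C$ with entries in $\{0\}\cup[b,bR]$. In that case we write*

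$$L=\eta^{-1}\ln(4pR)\ge2 .$$

Sets generated by vectors with entries in $\{0,1\}$ have $R=1$. Tanaka's set for any symmetric monotone norm has η-range at most $2p/\eta$. To see this, normalize the norm so that it equals one at the $e_i$, and scale $u$ down to norm one. Then delete the entries smaller than $\eta/(2p)$ and multiply by $1+\eta$.

Suppose that $C$ has η-range at most $R$. Rescaling $C$ does not change $k$, $\lambda$ or $N$, so we take $b=1$. Put

$$\rho=1+\eta,\quad J=\lceil\log_\rho R\rceil,\quad A=\lceil\log_\rho p\rceil,\quad m=(J+A+1)(J+2).$$

Let $\mathcal V$ be the set of vectors of $C$ with entries in $\{0,1,\rho,\dots,\rho^J\}$. Rounding upward shows that

$$\rho^2C\subset\mathcal V+\mathbb R^p_+.\tag{4.3}$$

For $v\in\mathcal V$ and $0\le j\le J$, let $T_j(v)=\{i:v_i\ge\rho^j\}$.

Fix an integer $t\ge1$ and let $s=\lceil20m^3t/\eta^2\rceil$. Color the subsets of $[p]$ so that distinct sets of the same color have symmetric difference larger than $s$. A greedy coloring uses at most $(p+1)^s$ colors. The *type* of $v\in\mathcal V$ records, for each $j$:

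- the cardinality and the color of $T_j(v)$;
- the first $mt$ indices $i$ with $v_i=\rho^j$, or all of them if there are fewer. These indices are called *marked*.

The number $N_t$ of types satisfies

$$\ln N_t\le(J+1)(1+s+mt)\ln(p+1)\le tL^{O(1)}.\tag{4.4}$$

The next lemma compares a convex combination of vectors of one type with a block average of a vector of $C$. The marked indices provide room for the entries that averaging fails to flatten.

**Lemma 4.4** *Let $v$ be a random vector in $\mathcal V$ whose values have the same type. Let $d=\mathbb Ev$ and let $F$ be the set of marked indices. Let $\mathcal G$ be a partition of $\{i\notin F:d_i\ge\rho^{-A}\}$ into at most $m$ sets. Suppose that for each $G\in\mathcal G$ there is an integer $a(G)$ with $\rho^{a(G)}\le d_i<\rho^{a(G)+1}$ on $G$.*

*Then there are $w\in C$, a subfamily $\mathcal G'\subset\mathcal G$ and, for $G\in\mathcal G'$, indices $j(G)\in\{0,\dots,J\}$ and pairwise disjoint sets $F_G\subset F$ of cardinality $t$, such that:*

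(i) $\mathbb E|T_{j(G)}(v)\cap G|\ge t$.

(ii) *The maximum of $w$ on $G\cup F_G$ is at most $\rho^{j(G)}$, and $d_i=\rho^{j(G)}$ on $F_G$.*

(iii) *The mean of $w$ on $G\cup F_G$ is at most $\rho^2d_i$ for all $i\in G$.*

(iv) $w_i\le\rho d_i$ *outside the blocks $G\cup F_G$, $G\in\mathcal G'$.*

*Proof* Note that $v_i=d_i$ on $F$. Put $G$ in $\mathcal G'$ if, for some $j\in\{0,\dots,J\}$ with $j\ge a(G)+2$,

$$\mathbb E|\{i\in G:v_i=\rho^j\}|\ge mt,$$

and let $j(G)$ be the largest such $j$. For the other sets put $j(G)=a(G)+1$. If $G\in\mathcal G'$, there are $mt$ marked indices with value $\rho^{j(G)}$. Since $|\mathcal G'|\le m$, we can choose disjoint sets $F_G$ among them.

For $0\le j\le J$ define

$$x_j(G)=\mathbb E|T_j(v)\cap G|,\qquad
\nu_j(G)=\begin{cases}\min\{|G|,\lfloor\rho\,x_j(G)\rfloor\}&\text{if }j\le j(G),\\0&\text{otherwise.}\end{cases}$$

These numbers are nonincreasing in $j$. On each $G\in\mathcal G$, choose the entries of $w$ in $\{0,1,\rho,\dots,\rho^J\}$ so that, for every $j$, exactly $\nu_j(G)$ of them are at least $\rho^j$. Put $w=\rho^{a(G)+1}$ on $F_G$, $w=d$ on the rest of $F$, and $w=0$ elsewhere.

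Properties (*i*), (*ii*) and (*iv*) are immediate. With $\delta_0=1$ and $\delta_j=\rho^j-\rho^{j-1}$ for $j\geq1$, we have

$$\sum_Gw_i=\sum_j\delta_j\nu_j(G)\le\rho\sum_j\delta_jx_j(G)=\rho\sum_Gd_i\le\rho^{a(G)+2}|G|,$$

and (*iii*) follows.

It remains to prove that $w\in C$. Let $n_j$ be the common value of $|T_j(v)|$. It suffices to show that $w$ has at least $n_j$ entries $\ge\rho^j$ for each $j$, since $w$ then dominates a permutation of $v$. Fix $j$.

*Case 1: $\mathbb P\{T_j(v)=T\}\ge1/\rho$ for some $T$.* Each $i\in T\setminus F$ has $d_i\ge\rho^{j-1}\geq\rho^{-A}$, so it lies in a set $G$ with $j\le a(G)+1\le j(G)$. For such a set, $\rho x_j(G)\ge|T\cap G|$, and therefore $\nu_j(G)\ge|T\cap G|$.

Each $i\in T\cap F$ has $w_i\ge\rho^j$, unless $i\in F_G$ with $a(G)+1<j\le j(G)$. In that situation $G$ is disjoint from $T$, and $\nu_j(G)\ge t$ because $x_j(G)\ge mt$. The entries in $G$ thus make up for those lost in $F_G$. In total we count at least $|T|=n_j$ entries.

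*Case 2: there is no such $T$.* Two independent copies of $T_j(v)$ differ with probability at least $1-1/\rho\ge\eta/2$. When they differ, their symmetric difference exceeds $s$. Put $\xi_i=\mathbb P\{v_i\ge\rho^j\}$. Computing the expected size of the symmetric difference gives

$$2\sum_i\xi_i(1-\xi_i)\ge s\eta/2.$$

Hence the numbers $y_i=\xi_i+\eta\xi_i(1-\xi_i)$ satisfy

$$y_i\le\min\{1,\rho\xi_i\},\qquad\sum_iy_i\ge n_j+5m^3t .$$

We bound, on each part of $[p]$, the amount by which $\sum y_i$ can exceed the number of entries $w_i\ge\rho^j$.

- On a set $G$ with $j\le j(G)$ it is at most $1$, by the definition of $\nu_j(G)$.
- On a set $G$ with $j>j(G)$ it is at most $2x_j(G)\le2m^2t$, because each of the at most $m$ levels from $j$ upward contributes less than $mt$ to $x_j(G)$.
- On $F$ it is at most $mt$, because $y_i=\xi_i\in\{0,1\}$ there and $w=d$ outside the sets $F_G$.
- On the remaining indices it is at most $2$, because $\xi_i\le d_i<1/p$.

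The total is at most $2m^3t+mt+2\le5m^3t$, as required. □

**Theorem 4.5** *If $C$ is symmetric and has η-range at most $R$, then*

$$\ln k\big(C,(1+\eta)^5c\big)\le\lambda(C,c)\,L^{O(1)}.$$

*Proof* Let $\lambda=\lambda(C,c)$ and $t=\lceil m\lambda/\eta\rceil$. Let $B$ be a corner such that $\rho^3cB\cap C=\emptyset$. We shall separate $B$ from $\mathcal V$ by at most $(J+1)p^t+N_t$ weights. By (4.3), after rescaling they separate $\rho^3cB$ from $\rho^5cC$. The theorem then follows from Lemma 2.3 and (4.4).

Call a pair $(j,E)$, with $0\le j\le J$, $E\subset[p]$ and $|E|=t$, *good* if $\rho^j\mathbf 1_E\in B$, and *bad* otherwise. For each bad pair take a weight that separates $B$ from $\rho^j\mathbf 1_E$. These weights exclude every $v\in\mathcal V$ with $E\subset T_j(v)$ for some bad pair $(j,E)$.

Let $\mathcal A$ be the set of the remaining vectors of a given type. It suffices to prove that $\mathrm{conv}\,\mathcal A$ is disjoint from $B$, since one more weight then excludes $\mathcal A$. Suppose instead that $d=\mathbb Ev\in B$, where $v$ takes values in $\mathcal A$, and let $F$ be the set of marked indices.

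For $-A\le a\le J$, split $\{i\notin F:\rho^a\le d_i<\rho^{a+1}\}$ as follows. At stages $j=J,J-1,\dots,0$, remove from what is left a maximal family of disjoint sets $E$ with $(j,E)$ good. The union of this family is one piece, and the final remainder is another. The nonempty pieces form a partition $\mathcal G$ with at most $m$ members. Apply Lemma 4.4 to it.

Let $G\in\mathcal G'$. By Lemma 4.4(*i*) and the definition of $\mathcal A$, the set $G$ contains some $E$ with $(j(G),E)$ good. By maximality, $G$ was removed at a stage $j\ge j(G)$. Hence $G$ is a disjoint union of sets $E_{G,1},E_{G,2},\dots$ of cardinality $t$ with

$$\rho^{j(G)}\mathbf 1_{E_{G,h}}\in B,\qquad h\ge1 .$$

Put $E_{G,0}=F_G$. Apply Definition 4.1 to $w$ and the blocks $G\cup F_G$, and obtain $w'$ with $cw'\in C$. By symmetry we may assume that, in each block, $z$ is nonincreasing along $E_{G,0},E_{G,1},\dots$. We bound each group of entries by the mean of the preceding one, as in Candès et al. (2006). For $h\ge1$ and $i\in E_{G,h}$,

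$$z_i\le\beta_{G,h}:=\frac1t\sum_{i'\in E_{G,h-1}}z_{i'},\qquad\sum_{h\ge1}\beta_{G,h}\le\frac\lambda t\le\frac\eta m .$$

By Lemma 4.4(*ii*), $w'\le d$ on the sets $F_G$. Using also (*iii*) and (*iv*), we obtain

$$w'\le\rho^2d+\sum_{G\in\mathcal G'}\sum_{h\ge1}\beta_{G,h}\,\rho^{j(G)}\mathbf 1_{E_{G,h}}\in(\rho^2+\eta)B\subset\rho^3B .$$

Thus $cw'\in\rho^3cB\cap C$, which is a contradiction. □

### 4.3 Application to two nonconvex notions

Here $\asymp$ means equality up to absolute constant factors.

**Proposition 4.6** *Let $c\ge2$.*

(i) *If $C$ consists of the vectors $y\ge0$ with at least $r$ entries $\ge1$, where $1\le r\le p$, then $\lambda(C,c)\asymp1+\min\{r/c,(p-r)/c^2\}$.*

(ii) *If $C=\{y\ge0:\|y\|\ge1\}$, then $\lambda(C,c)\asymp1+p/c^4$.*

*Proof* Part (*i*). Let $w\ge\mathbf 1_T$ with $|T|=r$. For a block $E$ put $g=|E\cap T|$. If $g=0$ or $\mu\ge1/c$, take $z=0$. Otherwise $g/(g+p-r)\le\mu<1/c$, so $g\le\min\{r,2(p-r)/c\}$, and we take $z=c^{-1}\mathbf 1_{E\cap T}$. Then $cw'\ge\mathbf 1_T$, which gives the upper bound.

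For the lower bound, suppose that $g=\min\{r,\lfloor(p-r)/(2c)\rfloor\}\ge1$. Take $w=\mathbf 1_T$ and the block formed by $[p]\setminus T$ and $g$ indices of $T$. Then $\mu\le1/(2c)$, so $g$ entries of $z$ must be at least $1/(2c)$.

Part (*ii*). Let $\lambda=\lceil p/c^4\rceil$. If $|E|\le\lambda$, take all $z_i=1$. Otherwise let $z$ be the indicator of $\lambda$ indices. Then

$$\sum_E(w'_i)^2\ge\max\{\mu^2|E|,\lambda M^2\}\ge M\mu\sqrt{\lambda|E|}\ge c^{-2}\sum_Ew_i^2 .$$

For the lower bound, suppose that $g=\lfloor p/(4c^2)\rfloor\ge1$. Take $w=g^{-1/2}\mathbf 1_T$ with $|T|=g$, and $E=[p]$. Then $1/c\le\|w'\|\le\sqrt{g/p}+\sqrt{\lambda(C,c)/g}$, so $\lambda(C,c)\ge g/(4c^2)$. □

By Theorems 4.2 and 4.5, the majority rule $r=\lceil p/2\rceil$ and the Euclidean notion both have exponential order for every fixed $c$. Up to polylogarithmic factors in $c$, their orders become quasi-polynomial at $c=p^{1/2}$ and $c=p^{1/4}$, respectively.

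## 5 Relations with convex ε-efficiency notions

### 5.1 Reduction to the notion of Németh

Iterating (4.1) confines the excess over the mean to a few entries.

**Lemma 5.1** *Let $C$ be symmetric and let $n\ge0$ be an integer. Put*

$$\lambda=\lambda(C,c),\qquad K=\lceil5p^{1/(n+1)}/\eta\rceil,\qquad t=2(n+1)\lambda K.$$

*For every $w\in C$ and every family of blocks there is $w'$, equal to $w$ outside the blocks, such that $c^nw'\in C$ and the following holds. On a block where $w$ has mean $\mu$ and maximum $M$, all entries of $w'$ are at most $M$, and at most $t$ of them exceed $(1+\eta)\mu$.*

*Proof* Leave unchanged the blocks with at most $t$ elements, and treat all the others simultaneously. Put $w^0=w$. Obtain $E^0$ from a block $E$ by deleting the indices of the $\lambda K$ largest entries of $w$.

For $0\le i<n$, apply Definition 4.1 to $c^iw^i\in C$ and the blocks $E^i$. Dividing by $c^i$, we get $w^{i+1}$ with $c^{i+1}w^{i+1}\in C$. Obtain $E^{i+1}$ from $E^i$ by deleting the indices of the $\lambda K$ largest entries of $z$. Each set $E^i$ has at least $|E|/2$ elements, and no step increases the maximum on $E$.

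Let $\mu_i$ and $\mu_i+\Delta_i$ be the mean and the maximum of $w^i$ on $E^i$. Then $\mu_0\le\mu$ and $\Delta_0\le\mu|E|/(\lambda K)$. On $E^{i+1}$ we have $w^{i+1}=\mu_i+\Delta_iz$ with $0\le z\le1/K$. Hence

$$\Delta_{i+1}\le\Delta_i/K,\qquad\mu_{i+1}\le\mu_i+2\lambda\Delta_i/|E|\le\mu_i+2\mu K^{-i-1}.$$

It follows that $\mu_n+\Delta_n\le\mu(1+4/K+p/K^{n+1})\le(1+\eta)\mu$. As $|E\setminus E^n|\le t$, we can take $w'=w^n$. □

**Theorem 5.2** *Let $C$ be symmetric with η-range at most $R$. Let $n\ge0$ be an integer and $\gamma=(1+\eta)^5c^n$. There are polytopes $H_1,\dots,H_N\subset\mathbb R^p_+\setminus\{0\}$ such that*

$$C\subset\bigcup_{i=1}^N(H_i+\mathbb R^p_+)\subset\gamma^{-1}C,\qquad\ln N\le(n+1)\,p^{1/(n+1)}\lambda(C,c)\,L^{O(1)}.$$

*Consequently, for every program* (P)*, convex or not,*

$$\mathrm{AE}(f,S,C,\varepsilon/\gamma)\subset\bigcap_{i=1}^N\mathrm{AE}(f,S,H_i+\mathbb R^p_+,\varepsilon)\subset\mathrm{AE}(f,S,C,\varepsilon).$$

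*Proof* Use the types of Sect. 4.2 with the value of $t$ given by Lemma 5.1. Let $\mathcal A$ be the set of vectors of one type and let $d\in\mathrm{conv}\,\mathcal A$. Apply Lemma 4.4 to the partition formed by the nonempty sets $\{i\notin F:\rho^a\le d_i<\rho^{a+1}\}$, $-A\le a\le J$. Then apply Lemma 5.1 to the resulting vector $w$ and the blocks $G\cup F_G$.

By symmetry, we may place the at most $t$ exceptional entries of each block in $F_G$. Lemma 4.4(*ii*)–(*iv*) now gives $w'\le\rho^3d$. Hence $\rho^3c^n\,\mathrm{conv}\,\mathcal A\subset C$.

Take one polytope $\rho^{-2}\mathrm{conv}\,\mathcal A$ for each type. The first inclusion follows from (4.3), and the bound on $N$ from (4.4). The last assertion follows from Definition 2.1. □

We can now reverse the inequality of Remark 2.4.

**Corollary 5.3** *Let $C$ be symmetric with η-range at most $R$.*

(i) *If $n\ge0$ is an integer and $\gamma\ge(1+\eta)^{n+5}c^n$, then*

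$$\ln N(C,\gamma)\le(n+1)\,p^{1/(n+1)}\ln\big(p\,k(C,c)\big)\,L^{O(1)}.$$

(ii) $\ln N\big(C,(1+\eta)^6\big)\le\ln\big(p\,k(C,1)\big)\,L^{O(1)}$.

*In both cases the convex sets can be taken of Németh type.*

*Proof* Part (*i*). Use Theorem 5.2 with $(1+\eta)c$ in place of $c$, and then Theorem 4.2.

Part (*ii*). Let $n=\lceil\ln p\rceil$ and $\theta=\eta/(2n)$. Theorem 4.2 gives $\lambda(C,1+\theta)\le1+\theta^{-2}\ln(p\,k(C,1))$. Apply Theorem 5.2 with $c=1+\theta$, noting that $(1+\theta)^n\le1+\eta$ and $p^{1/(n+1)}\le e$. □

### 5.2 Optimality of the exponents

The powers $c^n$ in Corollary 5.3 cannot be avoided.

**Theorem 5.4** *Fix $c>1$, an integer $n\ge0$ and $1\le\gamma<c^{n+1}$. There is $\alpha>0$ such that, for all large $p$, some symmetric admissible set $C$ has η-range $O(p)$ for every η and satisfies*

$$k(C,c)\le np+1,\qquad N(C,\gamma)\ge2^{\lfloor\alpha p^{1/(n+1)}\rfloor}.$$

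*Proof* Let $b=c^{n+1}$. Choose $\alpha\in(0,1)$ with $\gamma(1+2b\alpha^{n+1})<b$, and put $r=\lfloor\alpha p^{1/(n+1)}\rfloor\ge1$. Let $C$ be the set of vectors that dominate $b\mathbf 1$ or one of the vectors

$$v_{i,T}=c^i\big(\mathbf 1+b\,r^{n-i}\mathbf 1_T\big),\qquad0\le i\le n,\quad|T|=r .$$

The entries of these generators lie between $1$ and $O(p)$. Every vector of $C$ has at least $r$ entries $\ge b$.

Let $B$ be a corner disjoint from $C$. One weight separates it from $b\mathbf 1$, and therefore from $cb\mathbf 1$ and from all the vectors $cv_{n,T}$. For $0\le i<n$ and $j\in[p]$, let

$$u_{i,j}=c^{i+1}(\mathbf 1+b\,r^{n-i}e_j),$$

and take one separating weight for each $u_{i,j}\notin B$. The mean of the $u_{i,j}$ over $j\in T$ is $v_{i+1,T}\notin B$. Thus $u_{i,j}\notin B$ for some $j\in T$, and $cv_{i,T}\ge u_{i,j}$. By Lemma 2.3, $k(C,c)\le np+1$.

Suppose that $N(C,\gamma)<2^r$. Then some convex subset $X$ of $\gamma^{-1}C$ contains $v_{0,T}$ for all $T$ in a family $\mathcal T$ that comprises more than a fraction $2^{-r}$ of the $r$-subsets of $[p]$. We extract a kernel, as in sunflower arguments (see Alweiss et al. 2021).

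For $|F|\le r$, let $\delta(F)$ be the proportion of the $r$-sets containing $F$ that belong to $\mathcal T$. Choose $F$ to maximize $2^{-|F|}\delta(F)$. Since $\delta(\emptyset)>2^{-r}$, we have $|F|<r$. Among the members of $\mathcal T$ that contain $F$, the proportion containing a given $j\notin F$ is

$$\frac{\delta(F\cup\{j\})}{\delta(F)}\cdot\frac{r-|F|}{p-|F|}\le\frac{2r}p .$$

The mean $d\in X$ of the corresponding vectors $v_{0,T}$ therefore satisfies

$$\gamma d_j\le\gamma(1+2b\,r^{n+1}/p)<b,\qquad\forall j\notin F.$$

So $\gamma d$ has fewer than $r$ entries $\ge b$, contrary to $\gamma d\in C$. □

### 5.3 Notions without symmetry

**Theorem 5.5** *Let $r\ge2$ be an integer and suppose that $q=\lfloor\exp(p/(3(r+1)^2))\rfloor\ge r+1$. There is an admissible set $C$, with η-range at most $2(p+1)(r+1)/\eta$ for every η, such that*

$$k(C,1)\le r+1,\qquad N(C,\gamma)\ge q/r,\quad\forall\gamma\in[1,r).$$

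*Proof* We use a cover-free family (see Erdős et al. 1985). Choose $q$ random vectors in $\{0,1\}^p$, with independent entries equal to $1$ with probability $1/(r+1)$. The support of a given vector lies in the union of the supports of $r$ given others with probability at most $\exp(-p/(e(r+1)))$. There are at most $q^{r+1}$ such events, so with positive probability none occurs. Fix such an outcome $W$. Its $q$ vectors are distinct and nonzero.

Let $H$ be the convex hull of the means of $r+1$ distinct vectors of $W$, and put $C=(W\cup H)+\mathbb R^p_+$.

To check the range, write a point of $H$ as a convex combination of at most $p+1$ such means. Delete the coefficients smaller than $\eta/(2(p+1))$ and renormalize. This increases the entries by a factor at most $1+\eta$, and all nonzero entries now lie between $\eta/(2(p+1)(r+1))$ and $1$.

Let $B$ be a corner disjoint from $C$. One weight $l$ separates $B$ from $H$. At most $r$ vectors $v\in W$ satisfy $\langle l,v\rangle\le1$, since the mean of any $r+1$ of them lies in $H$. One further weight excludes each of these vectors. Hence $k(C,1)\le r+1$.

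Finally, let $d$ be the mean of $r$ distinct vectors of $W$. Its support contains the support of no other vector of $W$. Thus $\gamma d$ dominates no other vector of $W$ and no point of $H$. Each of the $r$ chosen vectors has an entry equal to $1$ at an index where $\gamma d$ equals $\gamma/r<1$. So $\gamma d\notin C$, and every convex subset of $\gamma^{-1}C$ contains fewer than $r$ vectors of $W$. □

## 6 Conclusions

For convex Pareto programs with compact image, the least order of a complete parametric representation measures the cost of an ε-efficiency notion, even when nonlinear convex scalarizations, adaptivity and randomization are allowed. For symmetric notions of polynomial range, the averaging index determines its logarithm, up to polylogarithmic losses and a small change of precision.

For the same class we obtained a converse to the scalarization theory of Gutiérrez et al. (2006a). A notion with an exact representation of polynomial order is, within any fixed factor larger than one, an intersection of quasi-polynomially many convex notions. If the representation has constant $c>1$, the worst-case number of convex notions is $\exp(p^{1/(n+1)+o(1)})$ for every fixed factor strictly between $c^n$ and $c^{n+1}$.

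These bounds are asymptotic in $p$, and they count scalar problems and convex sets, not running time. We do not know whether the dependence on the range can be removed from Theorems 4.5 and 5.2, or whether the quasi-polynomial bound of Corollary 5.3(*ii*) can be made polynomial.
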